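# Width Dichotomies for Counting the Solutions of Global Cardinality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A propagator for the global cardinality constraint (*gcc*) decides whether a value has a support. Counting-based search asks how many supports it has. In this paper we study how the shape of the domains governs the cost of counting exactly. Our main result concerns the extended *gcc*, in which each value has an arbitrary set of allowed cardinalities. Assuming the randomized exponential time hypothesis, we show for every family of domain patterns that solutions can be counted in polynomial time if and only if the family has bounded rank-width. We also treat the ordinary *gcc* with interval domains. Assuming that satisfiability needs circuits of size $2^{s^{\Omega(1)}}$ at all large input lengths $s$, we show that counting takes quasi-polynomial time if and only if a graph formed by the bounds of the domains has polylogarithmic treewidth. The algorithms in both results are unconditional.

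## 1 Introduction

A constraint solver alternates between removing unsupported values and choosing an assignment to branch on. The first task depends on whether a constraint has a solution containing a given assignment. The second can be guided by the number of such solutions. This is the basis of the counting-based search of Pesant, Quimper, and Zanarini [19], who use estimates for the global cardinality constraint (*gcc*) because exact counting is #P-hard.

For the first task, the effect of the shape of the domains is well understood. Régin [22] enforces domain consistency on a *gcc* in polynomial time. Quimper, van Beek, López-Ortiz, Golynski, and Sadjad [21] relax the domains to intervals and enforce bounds consistency in linear time after sorting. They split the *gcc* into a lower bound constraint (*lbc*) and an upper bound constraint (*ubc*), and work with partial sums at the bounds of the domains. The *extended gcc*, whose allowed cardinalities may have holes, is NP-hard to propagate [20], but is tractable when its value graph has bounded treewidth [25].

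For the second task, most of what is known concerns perfect matchings, the case in which every value is used once. They can be counted in polynomial time on graphs of bounded clique-width [8, 17]. Dyer, Jerrum, and Müller [12] gave an algorithm for short interval domains and left general intervals open. Liu and Meng [16] recently proved that case #P-complete, even when the lower and upper bounds of the domains increase together. These results identify particular easy and hard classes. They do not locate the boundary between them.

In this paper we locate the boundary in two settings. We fix a family of *patterns*, which say what domains are available. The input chooses a pattern, the number of variables with each domain, and the cardinalities.

- For the extended *gcc* with arbitrary domains, counting is polynomial exactly when the family has bounded rank-width, or equivalently bounded clique-width (Theorem 5). The lower bound assumes that finding cliques is hard, and it applies even to the parity of the count.
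- For the ordinary *gcc* with interval domains, counting is quasi-polynomial exactly when the graph formed by the bounds has polylogarithmic treewidth (Theorem 4). The lower bound assumes that satisfiability needs large circuits, and it applies to the *lbc* alone and to the *ubc* alone. The reduction works inside every interval pattern of large treewidth. The result of Liu and Meng quoted above follows from one choice of patterns.

Neither result requires the family to be closed under any operation. Their form follows the classifications of constraint networks by Grohe [14] and by Dalmau and Jonsson [9], and that of graphical models by Chandrasekaran, Srebro, and Harsha [4]. In those problems a reduction may put any relation on an edge. A single *gcc* offers no such freedom, so we create equalities between distant values by cancellation modulo a prime.

## 2 Background

We write $[a,b]$ for the integers from $a$ to $b$ and $\mathbb F_q$ for the field with $q$ elements. We take $0^0=1$.

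**Pattern** A pattern is a 0/1 matrix $A$ with a set $R$ of rows and a set $D$ of $d$ columns, called values. Row $i$ is the indicator vector of a domain $D_i\subseteq D$. We put $|A|=|R|+d$. In an *interval pattern*, $D=[1,d]$ and each $D_i$ is a nonempty interval $[a_i,b_i]$.

**Instance** An extended *gcc* over $A$ consists of $A$, a number $r_i\ge0$ of variables with domain $D_i$ for each row $i$, and a set $K_v\subseteq[0,n]$ for each value $v$, where $n=\sum_i r_i$. A solution gives each variable a value in its domain so that the number of variables taking $v$ lies in $K_v$. Variables are listed individually, so we measure the size by $N=|A|+n$.

The instance is an (ordinary) *gcc* if every $K_v$ is an interval $[l_v,u_v]$. It is *tight* if $K_v=\{c_v\}$ with $\sum_v c_v=n$. A tight *gcc* has the same solutions as its *lbc*, and the same solutions as its *ubc*.

Let $\ell_i(y)=\sum_{v\in D_i}y_v$ and $F(y)=\prod_i\ell_i(y)^{r_i}$. Let $F_c$ be the coefficient of $\prod_v y_v^{c_v}$ in $F$. The number of solutions is

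$$\#\mathrm{Sol}=\sum_{c\in\prod_vK_v}F_c. \tag{1}$$

**Endpoint graph** The endpoint graph $G(A)$ of an interval pattern has vertices $0,\dots,d$. It has an edge $\{v-1,v\}$ for each value $v$ and a *chord* $\{a_i-1,b_i\}$ for each row $i$. Its treewidth is denoted $\tau(A)$.

**Rank-width** Let $E=R\cup D$. For $S\subseteq E$ put

$$\rho(S)=\operatorname{rank}A[R\cap S,\,D\setminus S]+\operatorname{rank}A[R\setminus S,\,D\cap S],$$

with ranks taken over $\mathbb F_2$. A decomposition is a tree of maximum degree three whose leaves are the elements of $E$. Each edge of the tree splits $E$ into a set $S$ and its complement. The width of the decomposition is the largest such $\rho(S)$, and the rank-width of $A$ is the smallest possible width.

This is the rank-width of the bipartite graph defined by $A$. Oum and Seymour [18] show that rank-width and clique-width are bounded on the same families. For fixed rank-width $w$, they find a decomposition of width at most $3w+1$ in polynomial time.

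*Example 1.* Take one variable with each of the domains $[1,2]$, $[2,3]$, and $[1,3]$, and require every value to occur once. The coefficient of $y_1y_2y_3$ in $(y_1+y_2)(y_2+y_3)(y_1+y_2+y_3)$ is 3, so there are three solutions. The endpoint graph is the complete graph on four vertices.

Our lower bounds use the following assumptions.

**Clique hypothesis** There is no constant $c$ such that, for every $h$, some randomized algorithm decides in time $O(\nu^c)$ whether a graph with $\nu$ vertices has a clique of size $h$.

**Circuit hypothesis** There is an $\varepsilon>0$ such that, for every sufficiently large $s$, satisfiability of Boolean formulas of length at most $s$ requires circuits of size at least $2^{s^\varepsilon}$.

The first is a randomized, nonuniform form of $\mathrm{FPT}\ne\mathrm W[1]$. It follows from the randomized exponential time hypothesis by the standard reduction to clique [6].

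## 3 Counting the Solutions of the *gcc*

Both of our algorithms evaluate the same weighted sum, a relative of Ryser's formula for the permanent [24].

**Lemma 1.** *Given an extended* gcc*, one can compute in polynomial time rational numbers $\mu_v(t)$, for $v\in D$ and $t\in[0,n]$, such that*

$$\#\mathrm{Sol}=\sum_{y\in[0,n]^D}\ \prod_v\mu_v(y_v)\prod_i\ell_i(y)^{r_i}. \tag{2}$$

*Proof.* For each $c\in[0,n]$, require $\sum_t\mu_v(t)t^c$ to equal 1 if $c\in K_v$ and 0 otherwise. This is a nonsingular Vandermonde system. Expanding $F$ into monomials turns the right side of (2) into (1). □

By Lagrange interpolation, the numbers $n!\,\mu_v(t)$ are integers of polynomial length. All numbers computed in this section therefore have polynomial length.

### 3.1 An Algorithm for Interval Domains

As in [21], we pass to partial sums. Here they become the variables of a new problem.

**Theorem 1.** *The solutions of an extended* gcc *over an interval pattern $A$ can be counted in time $N^{O(\tau(A))}$.*

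*Proof.* Put $z_0=0$ and $z_v=y_1+\dots+y_v$, and let $\mu_v$ be zero outside $[0,n]$. Then (2) becomes

$$\sum_{z_1,\dots,z_d\in[0,nd]}\ \prod_v\mu_v(z_v-z_{v-1})\prod_i(z_{b_i}-z_{a_i-1})^{r_i}.$$

There is one factor for each edge of $G(A)$, and it depends only on the ends of that edge. An optimal tree decomposition can be found in time $N^{O(\tau(A))}$ [1]. Variable elimination [10] then evaluates the sum using tables of at most $(nd+1)^{\tau(A)+1}$ entries. □

*Example 2.* If any two domains are nested or disjoint, then $G(A)$ is outerplanar and $\tau(A)\le2$. In the Pathological problems of [21], two vertices meet every chord, so $\tau(A)\le3$. In both cases counting is polynomial for all multiplicities and cardinalities.

### 3.2 An Algorithm for Arbitrary Domains

**Theorem 2.** *For every fixed $w$, the solutions of an extended* gcc *over a pattern of rank-width at most $w$ can be counted in polynomial time.*

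*Proof.* Find a decomposition of width at most $w'=3w+1$ and root it as a binary tree. Identify each node with the set $S$ of leaves below it. For any $S\subseteq E$ let

$$O_S=\{A[R\setminus S,\,D\cap S]\,y \mid y\in[0,n]^{D\cap S}\}.$$

If $\rho(S)\le w'$, the matrix in this definition has at most $2^{w'}$ distinct rows, so $|O_S|\le(nd+1)^{2^{w'}}$. We can list $O_S$ by adding one column at a time. The same holds for $O_{E\setminus S}$.

For a node $S$ and vectors $\alpha\in O_S$ and $\beta\in O_{E\setminus S}$, define

$$T_S(\alpha,\beta)=\sum_y\ \prod_{v\in D\cap S}\mu_v(y_v)\prod_{i\in R\cap S}\Big(\beta_i+\sum_{v\in D_i\cap S}y_v\Big)^{r_i},$$

where $y$ ranges over the vectors in $[0,n]^{D\cap S}$ that produce $\alpha$. At a leaf this is computed directly. If $S$ has children $S_1$ and $S_2$, then

$$T_S(\alpha,\beta)=\sum_{\alpha_1,\alpha_2}T_{S_1}\big(\alpha_1,(\beta+\alpha_2)|_{R\cap S_1}\big)\,T_{S_2}\big(\alpha_2,(\beta+\alpha_1)|_{R\cap S_2}\big).$$

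Here the sum is over the pairs $\alpha_j\in O_{S_j}$ whose restrictions to $R\setminus S$ add up to $\alpha$. All tables have polynomial size, and the single entry at the root is (2). □

Assigning $v$ to a variable of row $i$ decreases $r_i$ by one and shifts $K_v$ by one. The pattern does not change. Both algorithms therefore also count the supports of every value, and in particular enforce domain consistency.

## 4 Hardness for Interval Domains

We now consider the ordinary *gcc*. We first show that a pattern can simulate any pattern whose endpoint graph is a simple minor of its own. We then construct hard patterns with planar endpoint graphs, and finally apply the grid theorem.

### 4.1 Passing to a Minor

Let $p$ be a prime. The sum $\sum_{t\in\mathbb F_p}t^a$ equals $-1$ if $a$ is a positive multiple of $p-1$, and equals 0 otherwise. This gives the following fact, familiar from the Chevalley–Warning theorem.

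> (∗) If a polynomial in $k$ variables has degree at most $k(p-1)$, its sum over $\mathbb F_p^k$ is $(-1)^k$ times the coefficient of the monomial in which every exponent is $p-1$. In particular, the sum is zero if the degree is smaller.

Crump [7] studies permanents of repeated incidence matrices modulo primes and relates them to point counts. We use a similar invariant with a separate exponent on every edge. For a connected oriented graph $G$ and nonnegative integers $m_e$, let

$$Z(G,m)=\sum_z\prod_e\big(z_{\mathrm{head}(e)}-z_{\mathrm{tail}(e)}\big)^{m_e}\in\mathbb F_p .$$

The sum is over all $z:V(G)\to\mathbb F_p$ that vanish at one chosen vertex. By translation, the choice of vertex does not matter. We call $m$ *balanced* if $\sum_em_e=(p-1)(|V(G)|-1)$.

**Lemma 2.** *Consider a tight* gcc *over an interval pattern $A$ in which every $c_v\le p-1$. Orient each edge of $G(A)$ towards its larger end. Give exponent $r_i$ to chord $i$ and exponent $p-1-c_v$ to the edge of value $v$. Then $m$ is balanced and $Z(G(A),m)\equiv(-1)^d\,\#\mathrm{Sol}\pmod p$. Every balanced $m$ with entries in $[0,p-1]$ arises in this way.*

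*Proof.* Balance is equivalent to $\sum_ir_i=\sum_vc_v$, which gives the first and last claims. Setting $z_0=0$ and $y_v=z_v-z_{v-1}$ turns $Z$ into the sum of $F(y)\prod_vy_v^{p-1-c_v}$ over $\mathbb F_p^d$. By (∗), this is $(-1)^dF_c$. □

A *model* of a simple graph $H$ in $G$ assigns disjoint connected vertex sets of $G$ to the vertices of $H$, together with an edge of $G$ joining the corresponding sets for each edge of $H$. A model exists exactly when $H$ is a minor of $G$.

**Lemma 3.** *Let $A$ and $B$ be interval patterns with $G(B)$ simple. Given a model of $G(B)$ in $G(A)$, the solutions of a tight* gcc *over $B$ can be counted in polynomial time with an oracle that counts the solutions of tight instances over $A$.*

*Proof.* Let the instance have $n$ variables and $d$ values, and take a prime $p>n$. Lemma 2 gives balanced exponents $m$ on $G(B)$, all in $[0,p-1]$.

Since $G(A)$ is connected, we can enlarge the sets of the model until they cover its vertices. Choose a spanning tree in each set, and let $T$ be the set of all their edges. Define $m'$ on $G(A)$ to be $p-1$ on $T$, to be $m_e$ on the edge representing $e$, and to be zero elsewhere. Since $|T|=|V(G(A))|-|V(G(B))|$, the vector $m'$ is balanced.

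In $Z(G(A),m')$, replace the factor $(z_a-z_b)^{p-1}$ of each edge in $T$ by $(z_a-z_b)^{p-1}-1$. This adds only terms of lower degree, so by (∗) the sum does not change. The new factor is $-1$ when $z_a=z_b$ and zero otherwise. Only functions that are constant on each set of the model now contribute. Hence

$$Z(G(A),m')=\pm Z(G(B),m),$$

where the sign is computed from $|T|$, the orientations, and the exponents.

Applying Lemma 2 to both sides shows that one oracle call gives the required count modulo $p$. The count is at most $d^n$. It is therefore determined by its residues modulo polynomially many primes above $n$, each of polynomial magnitude. The Chinese remainder theorem completes the computation. □

### 4.2 Planar Endpoint Graphs

An orientation of a graph is *Eulerian* if every vertex has equal indegree and outdegree. Guo and Williams [15] proved that counting the Eulerian orientations of planar 4-regular graphs is #P-hard.

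**Lemma 4.** *Given a planar 4-regular graph, one can construct in polynomial time an interval pattern $B$ with $G(B)$ simple and planar, such that the Eulerian orientations can be counted in polynomial time with an oracle for tight instances over $B$.*

*Proof.* Subdivide the graph to make it simple, and draw it with straight edges and distinct horizontal coordinates. Draw a vertical line through each vertex, and one more between each two consecutive such lines. Subdivide every edge where it crosses a line. The resulting graph $H$ has the same number of Eulerian orientations. Its edges join consecutive lines, so it is bipartite.

Number the vertices of $H$ as $1,\dots,s$ line by line, going alternately up and down. Call an edge *upper* if its left end lies on an even line, and *lower* otherwise. Viewed as intervals of this numbering, the edges between the same two lines are nested. Hence any two upper edges are nested or disjoint, and so are any two lower edges.

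Vertex $j$ owns the three values $3j-2$, $3j-1$, and $3j$. The rows of $B$ are as follows.

| Row | Domain | Chord | Side |
|---|---|---|---|
| first row of vertex $j$ | $[3j-2,3j-1]$ | $\{3j-3,3j-1\}$ | below |
| second row of vertex $j$ | $[3j-1,3j]$ | $\{3j-2,3j\}$ | above |
| upper edge $i<j$ | $[3i-1,3j-2]$ | $\{3i-2,3j-2\}$ | above |
| lower edge $i<j$ | $[3i,3j-1]$ | $\{3i-1,3j-1\}$ | below |

Draw the path $0,\dots,3s$ horizontally and each chord on the stated side. The chords of edges do not cross one another. The chord of a vertex row passes over just one vertex, and no chord on the same side ends there. Thus $G(B)$ is planar, and it is clearly simple.

Let $m_j\in\{1,2\}$ be half the degree of $j$. For integers $M,a\ge0$, take one variable for each edge row and $M+a$ variables for each vertex row. Set

$$c_{3j-2}=c_{3j}=M,\qquad c_{3j-1}=2a+m_j .$$

This instance is tight. In any solution, exactly $m_j$ edge variables take a value owned by $j$. Call an assignment of the edge variables *admissible* if it has this property for every $j$.

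Suppose an admissible assignment uses value $3j-2$ exactly $k_j$ times and value $3j$ exactly $k'_j$ times. The variables of vertex $j$ can then be assigned in $\binom{M+a}{M-k_j}\binom{M+a}{M-k'_j}$ ways. For $k\le2$ we have

$$\binom{M+a}{M-k}=\frac{(M+a)!}{M!\,(a+2)!}\,\psi_k,$$

where $\psi_0=(a+1)(a+2)$, $\psi_1=M(a+2)$, and $\psi_2=M(M-1)$. Up to a known nonzero factor, the number of solutions is therefore

$$\Phi(M,a)=\sum_{\text{admissible}}\ \prod_j\psi_{k_j}\psi_{k'_j}.$$

This polynomial has degree at most $4s$, so we can interpolate it from the oracle's answers for $M,a\in[0,4s]$.

The leading term of $\psi_k$ is $M^ka^{2-k}$. Evaluating the degree $4s$ part of $\Phi$ at $M=-1/2$ and $a=1$ thus gives

$$\sum_{\text{admissible}}(-1/2)^{\sum_j(k_j+k'_j)} .$$

This is the coefficient of $\prod_jt_j^{m_j}$ in the product of the forms $\ell_e$ of the edge rows, after the substitution

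$$y_{3j-1}=t_j,\qquad y_{3j-2}=y_{3j}=-t_j/2 .$$

Each triple now sums to zero, so the form of an edge $ij$ becomes $\pm(t_i-t_j)/2$. Negating the $t_j$ on one side of the bipartition turns it into $\pm(t_i+t_j)/2$. The absolute value of the coefficient is therefore $2^{-|E(H)|}$ times the number of Eulerian orientations. □

### 4.3 The Classification for Interval Domains

**Theorem 3.** *There are an integer $\kappa$ and a deterministic polynomial-time oracle algorithm with the following property. Given a Boolean formula of length at most $s$, where $s\ge2$, an interval pattern $A$, and a model of the $s^\kappa\times s^\kappa$ grid in $G(A)$, the algorithm counts the satisfying assignments of the formula. Its oracle only counts solutions of tight instances over $A$.*

*Proof.* By [15] and Lemma 4, the task reduces to counting solutions of tight instances over patterns $B$ for which $G(B)$ is simple and planar with $s^{O(1)}$ vertices. A simple planar graph with $k$ vertices has a model in a grid of side $O(k)$, obtained in polynomial time from a visibility representation [26]. For a large enough constant $\kappa$, composing the models gives a model of $G(B)$ in $G(A)$. Now apply Lemma 3. □

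**Theorem 4.** *Let $\mathcal F$ be any family of interval patterns, and consider counting the solutions of an ordinary* gcc *over a member of $\mathcal F$.*

1. *If a member of treewidth at least $k$ can be constructed in time $k^{O(1)}$, the problem is #P-hard under randomized polynomial-time Turing reductions.*
2. *Under the circuit hypothesis, the problem can be solved in time $2^{(\log N)^{O(1)}}$ if and only if $\tau(A)\le(\log|A|)^{O(1)}$ on $\mathcal F$.*
3. *Under the circuit hypothesis, the problem can be solved in time $2^{N^{o(1)}}$ if and only if $\tau(A)\le|A|^{o(1)}$ on $\mathcal F$.*

*The same statements hold for the* lbc *alone and for the* ubc *alone.*

*Proof.* Chekuri and Chuzhoy [5] prove that, for some constant $\delta>0$, every graph of treewidth $\tau$ has a square grid minor of side $\Omega(\tau^\delta)$, and that a model can be found in randomized polynomial time. With Theorem 3 this gives part 1.

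The algorithms for parts 2 and 3 come from Theorem 1. Conversely, suppose the problem can be solved in time $T(N)$, where $T$ is nondecreasing. Take $A\in\mathcal F$ with $\tau(A)$ large, and build $A$ and a grid model into the algorithm of Theorem 3. For constants $\gamma,c>0$, we obtain circuits of size $(|A|\,T(|A|^c))^c$ for satisfiability at length $\lfloor\tau(A)^\gamma\rfloor$. The circuit hypothesis then gives

$$\tau(A)^{\gamma\varepsilon}=O\big(\log|A|+\log T(|A|^c)\big),$$

which proves both converses. All queries are tight, so they are also instances of the *lbc* and of the *ubc*. □

*Example 3.* Take all intervals of $k$ values in $[1,k^2]$. The endpoint graph joins $j$ to $j+1$ and to $j+k$, so it contains an explicit $k\times k$ grid. Theorem 3 then gives #P-hardness under deterministic reductions. Replacing each value $v$ by $c_v$ copies multiplies the count by $\prod_vc_v!$ and yields the permanent of a monotone matrix. This recovers the theorem of Liu and Meng [16] on monotone graphs.

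## 5 Hardness for Arbitrary Domains

We now turn to the extended *gcc* over arbitrary patterns. The proof has three steps. We first show that, in a pattern of large rank-width, selected rows impose equalities between many pairs of values when read as equations over $\mathbb F_2$. We then show that the extended *gcc* can simulate four such systems of equations at once. Finally, we use the four systems as the four directions of a grid.

### 5.1 Realizing Equalities

Regard each element of $E=R\cup D$ as a linear form over $\mathbb F_2$: row $i$ is $\ell_i$ and value $v$ is $y_v$. The span $\langle S\rangle$ has dimension $|D\cap S|+\operatorname{rank}A[R\cap S,D\setminus S]$, and $\langle E\rangle$ has dimension $d$. Hence

$$\rho(S)=\dim\big(\langle S\rangle\cap\langle E\setminus S\rangle\big).$$

Thus $\rho$ is the connectivity function of the matroid of these forms. For $C\subseteq E$, let $L(C)\subseteq\mathbb F_2^D$ be the space on which all forms in $C$ vanish.

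**Realizable matching** A matching is a set of disjoint pairs of values. It is *realized* by $C$ if the projection of $L(C)$ onto the paired values consists of exactly the vectors that agree on each pair.

Every subset of a realizable matching is realizable.

**Lemma 5.** *If $A$ has rank-width at least $\theta\ge2$, there is a set $X$ of $\theta$ values with the following property. For all disjoint $X_1,X_2\subseteq X$ of the same size $m$, every $S$ with $X_1\subseteq S\subseteq E\setminus X_2$ satisfies $\rho(S)\ge m$.*

*Proof.* We use two known facts [13, 23]. First, there is a *tangle* $\mathcal T$ of order $\theta$. This is a collection of sets with $\rho<\theta$ such that:

- whenever $\rho(S)<\theta$, either $S$ or $E\setminus S$ belongs to $\mathcal T$;
- no three members of $\mathcal T$, not necessarily distinct, cover $E$;
- no set $E\setminus\{e\}$ belongs to $\mathcal T$.

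Second, let $t(Y)$ be the minimum of $\rho(S)$ over $Y\subseteq S\in\mathcal T$, or $\theta$ if there is no such $S$. Then $t$ is the rank function of a matroid.

We claim that $t(D)=\theta$. Suppose instead that $D\subseteq S\in\mathcal T$. For $e\notin S$, the set $S'=S\cup\{e\}$ has $\rho(S')=\dim\langle E\setminus S'\rangle\le\rho(S)$. Also $\{e\}\in\mathcal T$, since $\rho(\{e\})\le1$. The sets $S$, $\{e\}$, and $E\setminus S'$ cover $E$, so $S'\in\mathcal T$. Repeating this gives $E\in\mathcal T$, a contradiction.

Choose $X\subseteq D$ of size $\theta$ that is independent for $t$. If a set $S$ as in the statement had $\rho(S)<m$, then $S$ or its complement would lie in $\mathcal T$. This would give $t(X_1)<m$ or $t(X_2)<m$, contrary to independence. □

**Lemma 6.** *For every $k$ there is an $m\ge2k$ with the following property. If $X$ is as in Lemma 5 and $X_1,X_2\subseteq X$ are disjoint sets of size $m$, then some matching of $k$ pairs between $X_1$ and $X_2$ is realizable.*

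*Proof.* Tutte's linking theorem [27] gives a set $C\subseteq E\setminus(X_1\cup X_2)$ such that, modulo $\langle C\rangle$, the spans of $X_1$ and $X_2$ intersect in dimension

$$\min\{\rho(S)\mid X_1\subseteq S\subseteq E\setminus X_2\}=m.$$

Modulo $\langle C\rangle$, the two sets are therefore bases of the same space. It follows that the projection of $L(C)$ onto $X_1\cup X_2$ is $\{(a,Ba)\mid a\in\mathbb F_2^m\}$ for an invertible matrix $B$.

Let $s=2k+2$. Every 0/1 matrix with sufficiently many distinct rows has an $s\times s$ submatrix that, after permuting rows and columns, is the identity, the complement of the identity, or the lower triangular matrix of ones [2, 11]. Choose $m$ large enough for this to apply to $B$. Set the coordinates of $X_1$ outside the submatrix to zero by adding them to $C$. Let $a_1,\dots,a_s$ and $b_1,\dots,b_s$ be the coordinates belonging to the submatrix. There are three cases.

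1. If $b_j=a_j$ for all $j$, we have $s$ pairs.
2. If $b_j=a_j+\sum_ia_i$, impose $a_s=b_s=0$. The remaining condition on $a$ is $\sum_ia_i=0$. Then $b_j=a_j$, and $a_1,\dots,a_{s-2}$ are free.
3. If $b_j=a_1+\dots+a_j$, impose $b_j=0$ for every even $j$. Then $b_j=a_j$ for odd $j$, and these $a_j$ are free.

Each case realizes at least $k$ pairs. □

Lemma 6 gives no control over which values are paired. Ramsey's theorem supplies that control.

**Lemma 7.** *For every $k$, every pattern of sufficiently large rank-width has distinct values $u_1,\dots,u_k,v_1,\dots,v_k$ on which every increasing matching is realizable. Here a matching $\{(u_{a_j},v_{b_j})\}$ is increasing if $a_1<a_2<\cdots$ and $b_1<b_2<\cdots$.*

*Proof.* Let $m$ be the number given by Lemma 6 for $k^2$ pairs. Take $X$ from Lemma 5 and order it arbitrarily. Colour each subset $x_1<\dots<x_{2k}$ of $X$ as follows. It is red if $\{(x_j,x_{k+j})\mid j\le k\}$ is realizable. Otherwise it is blue if $\{(x_j,x_{2k+1-j})\mid j\le k\}$ is realizable. Otherwise it is grey.

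If $X$ is large enough, Ramsey's theorem gives $2m$ values all of whose subsets of size $2k$ have the same colour. Let $X_1$ be their lower half and $X_2$ their upper half. Lemma 6 gives a realizable matching of $k^2$ pairs between these halves. By the Erdős–Szekeres theorem, some $k$ of these pairs preserve the order or reverse it. The common colour is therefore not grey.

List $X_1$ in increasing order as $u_1,\dots,u_m$. List $X_2$ as $v_1,\dots,v_m$, in increasing order if the colour is red and in decreasing order if it is blue. Every increasing matching of exactly $k$ pairs is now realizable. A smaller one on the first $k$ indices extends to $k$ pairs by appending $(u_{k+1},v_{k+1}),(u_{k+2},v_{k+2}),\dots$, so it is realizable too. □

### 5.2 Four Systems in One Constraint

The next lemma combines Kronecker substitution with the identity $(a+b)^2=a^2+b^2$ in characteristic two. It is the only step that uses holes in the sets $K_v$.

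**Lemma 8.** *Fix a pattern $A$ and sets $C_0,\dots,C_3\subseteq E$. Let $q\ge2$ be a power of two, and let a relation $\Gamma_v\subseteq\mathbb F_q^4$ be given for each value $v$. Let $W$ be the number of quadruples $y^{(0)},\dots,y^{(3)}\in\mathbb F_q^D$ such that*

- *the forms in $C_j$ vanish on $y^{(j)}$ for each $j$, and*
- *$(y^{(0)}_v,\dots,y^{(3)}_v)\in\Gamma_v$ for each $v$.*

*Then the parity of $W$ can be computed in time $O(q^9)$ from the parities of the solution counts of $O((\log q)^d)$ extended instances over $A$, each with $O(q^4)$ variables. The hidden constants depend only on $A$.*

*Proof.* A condition $y_v^{(j)}=0$ can be included in $\Gamma_v$, so we may assume that each $C_j$ consists of rows. In $\mathbb F_q$, the expression $1+x^{q-1}$ equals 1 at $x=0$ and 0 elsewhere. Hence, in $\mathbb F_q$,

$$W=\sum_{y\in\prod_v\Gamma_v}\ \prod_{j=0}^3\prod_{i\in C_j}\Big(1+\ell_i(y^{(j)})^{q-1}\Big).$$

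Expanding the product gives at most $2^{4|R|}$ sums of the form

$$U=\sum_{y\in\prod_v\Gamma_v}P(y),\qquad P=\prod_{j=0}^3\prod_{i\in R}\ell_i(y^{(j)})^{r_{ij}},\qquad r_{ij}\in\{0,q-1\}.$$

It suffices to compute each $U$.

Let $Q$ be the least power of two above $|R|q$. Consider the instance with $r_i=\sum_jr_{ij}Q^j$ variables of row $i$, and let $F$ be its polynomial. It has $n<Q^4=O(q^4)$ variables.

Treat $P$ as a formal polynomial over $\mathbb F_2$ and substitute $y_v^{Q^j}$ for $y_v^{(j)}$. Since $Q^j$ is a power of two, $\ell_i(y^{(j)})$ becomes $\ell_i(y)^{Q^j}$. Thus $P$ becomes $F$ modulo 2. Every exponent in $P$ is below $Q$, so distinct monomials remain distinct. The four exponents belonging to $v$ become the base $Q$ digits of the exponent of $y_v$.

For an integer $a=\sum_{j=0}^3a_jQ^j$ with digits $a_j\in[0,Q-1]$, define

$$\lambda_v(a)=\sum_{(t_0,\dots,t_3)\in\Gamma_v}t_0^{a_0}t_1^{a_1}t_2^{a_2}t_3^{a_3}\in\mathbb F_q .$$

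Summing $P$ one monomial at a time gives

$$U=\sum_cF_c\prod_v\lambda_v(c_v).$$

Let $\omega_1,\dots,\omega_b$ be a basis of $\mathbb F_q$ over $\mathbb F_2$, where $b=\log_2q$. Let $K_{v,s}$ be the set of $a\in[0,n]$ for which $\lambda_v(a)$ has coefficient 1 on $\omega_s$. Then

$$U=\sum_{\sigma:D\to[1,b]}\Big(\prod_v\omega_{\sigma(v)}\Big)\sum_{c\in\prod_vK_{v,\sigma(v)}}F_c .$$

By (1), each inner sum is the number of solutions of an extended *gcc* over $A$, and only its parity matters. There are $b^d$ such sums. Tabulating the $\lambda_v$ takes $O(q^8\log q)$ field operations, which dominates the remaining work. □

### 5.3 The Complete Classification for the Extended *gcc*

**Theorem 5.** *Let $\mathcal F$ be any family of patterns. If $\mathcal F$ has bounded rank-width, the solutions of an extended* gcc *over a member of $\mathcal F$ can be counted in polynomial time. If $\mathcal F$ has unbounded rank-width and the clique hypothesis holds, then not even the parity of this number can be computed in time $f(A)N^c$, for any function $f$ and constant $c$.*

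*Proof.* The first statement is Theorem 2. Suppose that $\mathcal F$ has unbounded rank-width and that the parity can be computed in time $f(A)N^c$. Fix $h\ge2$, and fix a pattern $A\in\mathcal F$ to which Lemma 7 applies with $k=h^2$.

We first place a grid on the values. Colour the vertices of the $h\times h$ grid like a chessboard. Identify the black vertices, in lexicographic order, with $u_1,u_2,\dots$, and the white vertices, in lexicographic order, with $v_1,v_2,\dots$. Divide the edges into four matchings according to the direction from the black end to the white end. Translations preserve lexicographic order, so each matching is increasing. Let $C_0,\dots,C_3$ realize them.

We may assume that the projection of $L(C_j)$ onto its paired values is injective. Indeed, if a nonzero $y\in L(C_j)$ vanishes on all paired values, add to $C_j$ a value $v$ with $y_v=1$. This lowers the dimension. It preserves the projection, since adding $y$ to a vector changes its coordinate at $v$ and none of its paired coordinates.

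The projection is now a linear isomorphism onto the space of vectors that agree on each pair, and it remains one over every extension field $\mathbb F_q$. The solutions of system $j$ over $\mathbb F_q$ thus correspond bijectively to the labellings of the edges of matching $j$ by elements of $\mathbb F_q$. Quadruples of solutions correspond bijectively to labellings of all grid edges. Moreover, the labels of the edges at a grid vertex $v$ appear among the coordinates $y_v^{(0)},\dots,y_v^{(3)}$.

We now use the standard grid encoding of cliques. Let $H$ be a graph with $\nu\ge2$ vertices. Choose a power of two $q$ with $\nu\le q<2\nu$. Order the vertices of $H$ and identify them with distinct elements of $\mathbb F_q$. At the grid vertex in row $a$ and column $b$, let the relation $\Gamma_v$ require that:

- the horizontal edges have a common label $x\in V(H)$;
- the vertical edges have a common label $x'\in V(H)$;
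- if $a=b$, then $x=x'$;
- if $a<b$, then $x$ precedes $x'$ and is adjacent to it in $H$.

For every other value let $\Gamma_v=\mathbb F_q^4$.

In a valid labelling, row $a$ and column $a$ both carry a single vertex $x_a$, and $x_1,\dots,x_h$ is a clique listed in increasing order. Each clique gives exactly one such labelling. So the number $W$ of Lemma 8 is the number of cliques of size $h$. Since $A$ is fixed, its parity is computed in time $O(\nu^9+\nu^{4c+1})$. The exponent does not depend on $h$.

Finally, we pass from parity to existence by random restriction, as in [3]. Keep each vertex of $H$ independently with probability $1/2$. If $H$ has a clique of size $h$, the parity of the number of surviving cliques is a nonzero multilinear polynomial of degree $h$ over $\mathbb F_2$ in the random bits. It therefore equals 1 with probability at least $2^{-h}$. If $H$ has no such clique, the parity is always 0. Repeating $O(2^h)$ times decides whether a clique exists, contradicting the clique hypothesis. □

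## 6 Conclusions

Under the clique hypothesis, bounded rank-width is exactly the condition on a family of domain patterns that makes counting polynomial for the extended *gcc*. Under the circuit hypothesis, the treewidth of the endpoint graph determines when counting is quasi-polynomial for the ordinary *gcc* with interval domains.

Two cases of the ordinary *gcc* are not settled here. We do not separate polynomial from quasi-polynomial time for interval families whose treewidth is unbounded but polylogarithmic. We also give no classification for arbitrary domains, since Lemma 8 needs cardinality sets with holes.
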